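# On the depth of residual ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network is often described as an ensemble of the shallower networks obtained by deleting some of its blocks. We ask how shallow the members can be if the ensemble must reproduce the network. We answer this for Gaussian ReLU networks at initialization, with $n$ blocks and branch scale of order $1/\sqrt n$. Consider linear combinations of subnetworks with at most $k$ blocks, whose coefficients have absolute sum at most $B$, and put $N=k\min(k,1+\log B)/n$. At every width, the best combination has relative mean-square error $O((1+N)^{-3/2})$, and its error is bounded away from zero when $N$ is small. For wide networks and $k\le n/2$, we prove a matching lower bound of order $(1+N)^{-3/2}$. Members of depth of order $\sqrt n$ are therefore necessary and sufficient, but at that depth the coefficients must be exponentially large in $\sqrt n$. An ordinary average needs members of depth of order $n$. The upper bound comes from continuing stochastic depth to complex survival probabilities.

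## 1 Introduction

Deleting blocks from a residual network [10] leaves another residual network, so a model with $n$ blocks contains $2^n$ subnetworks. Veit et al. [24] argued from lesion experiments that the model behaves like an ensemble of relatively shallow networks. Dherin and Munn [7] gave this picture a formula. They multiply each branch $F_i$ by a scalar $\lambda$ and expand the residual tower:

$$(1+\lambda F_n)\circ\cdots\circ(1+\lambda F_1)=1+\lambda\sum_iF_i+\lambda^2\sum_{i<j}F_j'F_i+O(\lambda^3).$$

Each order is read as an ensemble, and to leading order it is a signed combination of subnetworks. For instance, if $R_S$ keeps only the blocks in $S$, then smooth branches satisfy

$$R_{\{i,j\}}-R_{\{i\}}-R_{\{j\}}+R_\emptyset=\lambda^2F_j'F_i+O(\lambda^3).$$

These identities concern $\lambda\to0$ at fixed depth. The experiments in [7] use ReLU branches and favor $\lambda=1/\sqrt n$, where the remainder is not controlled. This suggests a question that does not depend on any particular expansion: *at that scale, is the tower close to some linear combination of its own shallow subnetworks, and how shallow can they be?*

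For linear branches, a depth independent of $n$ is enough. We show that ReLU branches require depth of order $\sqrt n$. We also show that this depth suffices, even though such subnetworks are individually close to the identity and the full tower is not.

Our contributions are as follows:

- We bound the error of the best ensemble in terms of the depth of its members and the size of its coefficients, uniformly in the width; see Theorem 3.1.
- We prove that the resulting threshold is correct at every width; see Section 4.1.
- We prove that the entire error rate is optimal for wide networks, even when the coefficients may depend on the weights and the input; see Section 4.2.

Appendices A and B contain two supporting computations.

## 2 Related work

**Expansions of residual networks.** Besides [7], Chen et al. [3] expand residual computation into paths using jets, and point out that the remainders need not vanish. The closest work to our question is that of Yan et al. [25]. They find experimentally that summing or averaging masked subnetworks does not recover the logits of a ResNet, whereas Möbius inversion recovers them exactly. Kim and Lim [16] use the Möbius transform to measure how many layers act together. Exact inversion involves subnetworks of every depth, including the full network. We optimize over all coefficients under a depth constraint. We know of no earlier sharp bound for this problem with nonlinear branches.

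**Scaling and stochastic depth.** The scale $1/\sqrt n$ is the one at which independent branches have a stable, nontrivial effect [9, 17]. Stochastic depth was introduced in [11] and analyzed as a regularizer in [8]. We use standard descriptions of a random ReLU layer by the arc-cosine kernel [4], its tensor feature map [5], and spherical harmonics [1].

**Polynomial approximation and extrapolation.** Degree of order $\sqrt n$ is the classical threshold for approximating the monomial $x^n$ [19] and the AND function [20]. The same phenomenon underlies Carne's bound for reversible Markov chains [2]. Related trade-offs between degree and coefficient size appear in [12, 23]. These are scalar antecedents of our theorem. Combining convex duality with bounds on analytic functions is a method we take from population recovery [6, 18, 21] and profile extrapolation [13]. The ingredients specific to residual networks are a norm identity for complex stochastic depth, the regularity estimate that gives the exponent $3/2$, and lower bounds for coefficients with no symmetry across layers.

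## 3 The subnetwork ensemble theorem

We study the tower of [7] at initialization, with fully connected branches.

- The *branches* are $F_i(z)=\sqrt{2/(md)}\,V_i\,\sigma(W_iz)$, where $\sigma$ is the ReLU. The matrices $W_i\in\mathbb R^{m\times d}$ and $V_i\in\mathbb R^{d\times m}$ have independent standard Gaussian entries. The widths $d\ge2$ and $m\ge1$ are arbitrary.
- The *scale* is $\lambda=\beta/\sqrt n$ for a fixed $\beta>0$. We put $\theta=(1+\lambda^2)^{-1/2}$, so that $e^{-\beta^2/2}\le\theta^n\le1$.
- For $S=\{i_1<\dots<i_t\}\subseteq[n]$, the *subnetwork* $R_S$ is $(1+\lambda F_{i_t})\circ\cdots\circ(1+\lambda F_{i_1})$. The full tower is $R=R_{[n]}$.

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\beta$ and may change from line to line.

A branch $F$ is positively homogeneous. Its law is invariant under $F\mapsto-F$ and under conjugation by orthogonal maps. If $x,x'$ form the angle $\vartheta$, then by [4]

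$$\mathbb E\langle F(x),F(x')\rangle=|x||x'|\rho(\cos\vartheta),\qquad \rho(\cos\vartheta)=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi}.\tag{1}$$

Conditioning on $W$ and using that $\sigma$ is 1-Lipschitz gives

$$\mathbb E|F(x)-F(x')|^4\le36|x-x'|^4.\tag{2}$$

For a random positively homogeneous map $X$, let $\|X\|^2=\mathbb E|X(z)|^2$, where $z$ is uniform on the unit sphere and independent of the weights. Then $\|R_S\|=\theta^{-|S|}$.

Call real coefficients $(c_S)$ *admissible* if $c_S=0$ for $|S|>k$ and $\sum_S|c_S|\le B$. The error of the best ensemble is

$$\mathcal E(k,B)=\min_{(c_S)\text{ admissible}}\frac{\|R-\sum_Sc_SR_S\|^2}{\|R\|^2}.$$

By homogeneity and rotation invariance, this relative mean-square error is the same at every nonzero input.

**Theorem 3.1 (The Subnetwork Ensemble Theorem).** *Let $n\ge4$, $1\le k\le n$ and $1\le B\le\infty$. Put*

$$L=\min(k,\,1+\log B),\qquad N=kL/n.$$

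*(a) At all widths, $\mathcal E(k,B)\le C(1+N)^{-3/2}$. This bound is achieved by coefficients that depend on $S$ only through $|S|$.*

*(b) At all widths, if $N\le c$ then $\mathcal E(k,B)\ge c$.*

*(c) If $k\le n/2$ and $\min(d,m)\ge d_0(n,\beta)$, then $\mathcal E(k,B)\ge c(1+N)^{-3/2}$. Moreover, for fixed $n$, $k\le n/2$ and a unit input $z$, with probability tending to one as $\min(d,m)\to\infty$, all admissible coefficients simultaneously satisfy*

$$\Big|R(z)-\sum_Sc_SR_S(z)\Big|^2\ge c(1+N)^{-3/2}.$$

We prove (a) here, and (b) and (c) in Section 4.

*Proof of (a).* The zero ensemble has error $1$, so we may assume $N\ge40$. Decreasing $B$, we may also assume $B=e^{L-1}$. Set $\varepsilon=40/N$. Since $N\le L\le n$, we have $1/n\le\varepsilon\le1$ and $e^{-L}\le C\varepsilon^{3/2}$.

**Step 1: complex stochastic depth.** Let $U_iX=\theta\,X\circ(1+\lambda F_i)$. For $p\in\mathbb C$ define

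$$G(p)=\sum_Sp^{|S|}(1-p)^{n-|S|}\theta^{|S|}R_S=(1-p+pU_1)\cdots(1-p+pU_n)\,\mathrm{id}.$$

For $p\in[0,1]$, this is the mean normalized subnetwork when each block survives with probability $p$. We claim that

$$\|G(p)\|=1\qquad\text{whenever }|p-\tfrac12|=\tfrac12.\tag{3}$$

Take $z$ uniform on the sphere, and write $z+\lambda F_i(z)=rz'$ with $r>0$ and $|z'|=1$. The law of $(r,z,z')$ is unchanged when the same orthogonal map is applied to $z$ and $z'$. Any two unit vectors are exchanged by a reflection. Averaging over the orthogonal group therefore shows that $(r,z,z')$ and $(r,z',z)$ have the same law.

Also $\mathbb E[r^2\mid z]=\theta^{-2}$. So for a complex-valued homogeneous map $X$ independent of $F_i$, we have $\|U_iX\|=\|X\|$, and $\langle X,U_iX\rangle$ is real. Hence

$$\|(1-p)X+pU_iX\|^2=(|1-p|^2+|p|^2)\|X\|^2+2(\operatorname{Re}p-|p|^2)\langle X,U_iX\rangle.$$

On the circle in (3) we have $\operatorname{Re}p=|p|^2$, and the right side equals $\|X\|^2$. Applying this for $i=n,\dots,1$ proves (3).

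**Step 2: regularity near $p=1$.** Put

$$H(w)=G\Big(\frac1{1+w}\Big),\qquad\psi(w)=1-\langle H(w),H(0)\rangle.$$

These functions are bounded and analytic on $\operatorname{Re}w\ge0$. The imaginary axis corresponds to the circle in (3), so $2\operatorname{Re}\psi(i\omega)=\|H(i\omega)-H(0)\|^2$ for real $\omega$.

Lemma A.1 gives $\psi(w)=n(1-\theta)w+O(w^{3/2})$ for real $w\in[1/n,2]$. Thus $2\psi(\varepsilon)-\psi(2\varepsilon)=O(\varepsilon^{3/2})$. By the Poisson formula,

$$2\psi(\varepsilon)-\psi(2\varepsilon)=\frac1\pi\int_{\mathbb R}\frac{6\varepsilon^3\operatorname{Re}\psi(i\omega)}{(\varepsilon^2+\omega^2)(4\varepsilon^2+\omega^2)}\,d\omega.$$

The integrand is nonnegative, and we conclude that

$$\int\|H(i\omega)-H(0)\|^2\,d\mu\le C\varepsilon^{3/2},\qquad d\mu=\frac{\varepsilon^3\,d\omega}{\pi(\varepsilon^2+\omega^2)^2}.\tag{4}$$

The measure $\mu$ has mass $1/2$. It is the Poisson measure of the point $\varepsilon$ multiplied by $|\varepsilon/(\varepsilon+i\omega)|^2$.

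**Step 3: duality.** Let $\bar R_t$ be the average of the $R_S$ with $|S|=t$. Let $\Delta$ be the distance from $H(0)=\theta^nR$ to the compact convex set

$$\Big\{\theta^n\sum_{t\le k}c_t\bar R_t:\ \sum_t|c_t|\le B\Big\}.$$

Then $\mathcal E(k,B)\le\Delta^2$. Suppose $\Delta>0$. The real unit vector $Y$ pointing from the nearest point of this set to $H(0)$ satisfies

$$\langle H(0),Y\rangle=\Delta+\theta^nB\max_{t\le k}|\langle\bar R_t,Y\rangle|.$$

Put $h(w)=\langle H(w),Y\rangle$. It follows that $h(0)\ge\Delta$, and that $|\langle\bar R_t,Y\rangle|\le Ce^{-L}$ for $t\le k$. For every $t$ we also have $\theta^t\|\bar R_t\|\le1$.

If $0\le p\le k/(8n)$, a binomial variable with parameters $(n,p)$ exceeds $k$ with probability at most $(enp/k)^k\le e^{-k}$. Therefore

$$|h(w)|\le Ce^{-L}\qquad\text{for real }w\ge w_1:=8n/k.\tag{5}$$

**Step 4: extrapolation.** Let $\Omega$ be the right half-plane with $[w_1,\infty)$ removed. The function $\frac2\pi\operatorname{Re}\arcsin(w/w_1)$ is bounded and harmonic on $\Omega$. It equals $0$ on the imaginary axis and $1$ on the slit. Hence

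$$\Psi(w)=\Big|\frac{\varepsilon\,h(w)}{\varepsilon+w}\Big|^2\exp\Big(\frac{2L}{\pi}\operatorname{Re}\arcsin\frac w{w_1}\Big)$$

is bounded and subharmonic on $\Omega$. By (5), it is at most $Ce^{-L}$ on the slit. The maximum principle bounds $\Psi$ by $Ce^{-L}$ plus the half-plane Poisson integral of its values on the imaginary axis.

Since $L\varepsilon/w_1=5$ and $e^{10/\pi}>16$, evaluating at $\varepsilon$ and using (4) gives

$$4|h(\varepsilon)|^2\le\int|h(i\omega)|^2d\mu+Ce^{-L}\le h(0)^2+C\varepsilon^{3/2}.$$

The Poisson formula for $\varepsilon(h(w)-h(0))/(\varepsilon+w)$, together with Jensen's inequality and (4), gives $|h(\varepsilon)-h(0)|^2\le C\varepsilon^{3/2}$. Thus $h(0)\le\frac12h(0)+C\varepsilon^{3/4}$, and so $\Delta^2\le C\varepsilon^{3/2}$. ∎

### 3.1 Interpretation and the cost of shallowness

**Three kinds of ensemble.** Fix a target error smaller than the constant in (b). Parts (a) and (b) determine the least depth of the members as $n\to\infty$, uniformly in the width.

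| Coefficient budget | Order of the least depth |
|---|---|
| $B$ bounded | $n$ |
| $B=n^a$, with $a>0$ fixed | $n/\log n$ |
| $B=\infty$ | $\sqrt n$ |

Averages fall in the first row. When $k$ is of order $\sqrt n$, part (b) forces $\log B$ to be at least of order $\sqrt n$, so the representation relies on cancellation between very large terms. For wide networks and $k\le n/2$,

$$\mathcal E(k,\infty)\asymp(1+k/\sqrt n)^{-3}.$$

**Encoders and decoders.** As in [7], let $f=D\circ R\circ E$, with a fixed encoder $E$ and an affine decoder $D(z)=W_\eta z+b_\eta$. Let $f_S=D\circ R_S\circ E$. Then

$$f-b_\eta-\sum_Sc_S(f_S-b_\eta)=W_\eta\Big(R-\sum_Sc_SR_S\Big)\circ E.$$

Hence (a) transfers to the complete model, on any data distribution for which $E$ is square integrable.

## 4 The impact of the nonlinearity

Suppose for comparison that the branches are linear, with independent $\mathcal N(0,1/d)$ entries. The expansion of [7] is then a sum of orthogonal terms indexed by $S\subseteq[n]$, of squared norms $\lambda^{2|S|}$. The term indexed by $S$ is an alternating sum of subnetworks contained in $S$. So $\mathcal E(k,\infty)\le\sum_{l>k}\beta^{2l}/l!$ for every $n$. This section shows why ReLU branches behave differently.

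### 4.1 The impact on the required depth

Define $PX(z)=\mathbb E\,X(z+\lambda F(z))$ on homogeneous functions, where the average is over a fresh branch. This operator commutes with orthogonal maps, so it acts on spherical harmonics of degree $l$ by a scalar $y_l$. Let $\nu_l$ be the mean squared norm of the degree-$l$ component of a branch. Then $\sum_l\nu_l=1$.

**Lemma 4.1.** *For even $l\ge2$, the $y_l$ lie in $[0,1]$ and are nonincreasing. Put $u_l=\sqrt{1-y_l}$.*

*(i) We have $c\min(1,\lambda^2l)\le u_l^2\le\lambda^2l^2$ and $\nu_l\ge cl^{-9/2}$.*

*(ii) There is a constant $u_*>0$ such that every interval $I\subseteq[0,u_*]$ of length at least $C\lambda$ satisfies $\sum_{u_l\in I}u_l^4\nu_l\ge c\lambda^3|I|$.*

The proof is in Appendix B. In this subsection, all sums over $l$ run over even $l\ge2$.

*Proof of Theorem 3.1(b).* Since $N\ge1/n$, the hypothesis lets us assume that $n$ is large.

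**Step 1: reduction to one variable.** Let $X=R-\sum c_SR_S$ with admissible coefficients. The projections $\mathbb E[X\mid F_{j+1}]-\mathbb EX$, for $0\le j<n$, are mutually orthogonal. We have

$$R_S=\mathrm{id}+\lambda\sum_{i\in S}F_i\circ R_{S\cap[i-1]},$$

and the branches are independent and centered. So the $j$-th projection equals

$$\lambda\big(P^j-Q_j(P)\big)F_{j+1},\qquad Q_j(y)=\sum_{S\ni j+1}c_S\,y^{|S\cap[j]|}.$$

By Bessel's inequality,

$$\|X\|^2\ge\lambda^2\sum_{n/2\le j<n}\ \sum_l\nu_l\big(y_l^j-Q_j(y_l)\big)^2.\tag{6}$$

Each $Q_j$ has degree less than $k$, and its coefficients have absolute sum at most $B$. It suffices to bound each inner sum below by a constant.

**Step 2: a good approximation has a steep secant.** Fix $j$ and write $Q=Q_j$. Lemma 4.1(i) gives $y_2^j\ge c$. It also gives an even $l_0$, depending only on $\beta$, such that $y_{l_0}^j\le y_2^j/2$.

Suppose that the inner sum in (6) is below a sufficiently small constant. Since $\nu_2,\nu_{l_0}\ge c$, we get $|Q(y_2)|\le2$ and $|Q(y_2)-Q(y_{l_0})|\ge c$. The polynomial $q(y)=(Q(y)-Q(y_2))/(y-y_2)$ then satisfies

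$$|q(y_{l_0})|\ge c\lambda^{-2},\qquad\sum_l\nu_l(y_l-y_2)^2q(y_l)^2\le C.\tag{7}$$

**Step 3: interpolation.** Fix a small constant $\eta\le\min(u_*,1/8)$, to be specified below. Set

$$M=\lceil L\rceil\le k,\qquad\delta=\eta/\sqrt{kM}.$$

The ratio $\delta/\lambda\ge\eta/(\beta\sqrt{2N})$ is as large as we wish when $N$ is small enough. In particular, we may assume $u_2\le u_{l_0}\le\delta/8$.

For $1\le i\le M$, let $I_i\subseteq[0,u_*]$ be the interval with center $(i-\frac12)\delta$ and radius $\eta\delta$. If $u_l\in I_i$, then $(y_l-y_2)^2\ge u_l^4/2$. Among these points $u_l$, choose one minimizing $|q(y_l)|$ and call it $v_i$. Lemma 4.1(ii) and (7) give

$$\sum_{i=1}^Mq(1-v_i^2)^2\le C\lambda^{-3}\delta^{-1}.\tag{8}$$

Let $\tilde q$ be the polynomial of degree less than $M$ that interpolates $q$ at the nodes $1-v_i^2$. At $y_{l_0}$, the $i$-th Lagrange basis polynomial has modulus at most

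$$\prod_{t\ne i}|1-v_i^2/v_t^2|^{-1}.$$

We may let $t$ run over all positive integers by setting $v_t=(t-\frac12)\delta$ for $t>M$, because the added factors exceed one.

If every $v_t$ equaled $(t-\frac12)\delta$, the product formula for the cosine would give the value $2/(\pi(i-\frac12))$. Move the points linearly from those positions to their actual ones. Throughout the motion, $v_t\asymp t\delta$ and $|v_i-v_t|\ge|i-t|\delta/2$. Differentiation shows that $\log|1-v_i^2/v_t^2|$ changes by at most $C'\eta\,i/(t|i-t|)$, with $C'$ absolute. Moreover,

$$\sum_{t\ne i}\frac{i}{t|i-t|}\le3(1+\log i).$$

Choosing $\eta\le1/(12C')$ bounds the product by $Ci^{-3/4}$, which is square summable. By (8) and Cauchy–Schwarz,

$$\tilde q(y_{l_0})^2\le C\lambda^{-3}\delta^{-1}.\tag{9}$$

**Step 4: the interpolation error.** If $M=k$, then $q=\tilde q$. Otherwise $B\le e^M$. On the circle $|y-1|=4(M\delta)^2$ we then have

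$$|Q(y)|\le e^M(1+4\eta^2M/k)^k\le3^M,\qquad|q(y)|\le C3^M\delta^{-2}.$$

The nodes and $y_{l_0}$ lie in $[1-(M\delta)^2,1]$. So the node polynomial $\varpi(y)=\prod_{i\le M}(y-1+v_i^2)$ satisfies $|\varpi(y_{l_0})/\varpi(y)|\le3^{-M}$ on this circle. Hermite's remainder formula yields

$$|q(y_{l_0})-\tilde q(y_{l_0})|=\frac1{2\pi}\Big|\oint\frac{\varpi(y_{l_0})}{\varpi(y)}\frac{q(y)}{y-y_{l_0}}\,dy\Big|\le C\delta^{-2}.$$

In both cases, (7) and (9) imply $1\le C(\lambda/\delta)+C(\lambda/\delta)^4$. This is false when $N$ is small enough. ∎

### 4.2 The impact on the error rate

Write $\rho(t)=\sum_l\rho_lt^l$. From (1) we obtain $\rho_0=1/\pi$, $\rho_1=1/2$ and $\rho''(t)=1/(\pi\sqrt{1-t^2})$. All the coefficients are therefore nonnegative, and

$$\rho_l\asymp(l+1)^{-5/2}\qquad\text{for even }l.\tag{10}$$

This slow decay lets us build a test function of moderate norm that separates the tower from its shallow subnetworks.

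*Proof of Theorem 3.1(c).* **Step 1: the wide limit.** For a unit vector $x$ in a real Hilbert space, let $\Phi(x)=\bigoplus_l\sqrt{\rho_l}\,x^{\otimes l}$. Then $\langle\Phi(x),\Phi(x')\rangle=\rho(\langle x,x'\rangle)$.

Start from a unit vector $\xi_\emptyset$. Adjoining a new orthogonal summand at each layer, define unit vectors

$$\xi_{S\cup\{j+1\}}=\theta\big(\xi_S\oplus\lambda\Phi(\xi_S)\big),\qquad S\subseteq[j].$$

They satisfy $\langle\xi_S,\xi_\emptyset\rangle=\theta^{|S|}$. Since $\rho_1>0$, induction on $j$ shows that they are linearly independent.

For fixed $x,x'$, both $\langle F(x),F(x')\rangle$ and $\langle F(x),x'\rangle$ have variance at most $C|x|^2|x'|^2(1/d+1/m)$. By induction over the layers, the Gram matrix of the vectors $\theta^{|S|}R_S(z)$ converges in probability to that of the $\xi_S$. By (2), their fourth moments are bounded in the width, so the expected Gram matrix converges too.

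The limit is positive definite. At large widths, the expected matrix therefore dominates half of the limit as a quadratic form. So does the random matrix, with probability tending to one. It thus suffices to bound below the squared norm of

$$\theta^{-n}\xi_{[n]}-\sum_Sc_S\theta^{-|S|}\xi_S.$$

Its component in the summand added at layer $j+1$ is $\lambda\theta^{-j}Z_j$, where

$$Z_j=\Phi(\xi_{[j]})-\sum_{S\subseteq[j],\,|S|\le k}c'_S\,\Phi(\xi_S),\qquad\sum_S|c'_S|\le B.$$

We will show that $|Z_j|^2\ge c(1+N)^{-3/2}$ for $3n/4\le j<n$. Summing over these layers proves (c).

**Step 2: an analytic function that is small on shallow subnetworks.** Fix such a $j$. Choose orthonormal vectors $e_1=\xi_\emptyset$ and $e_2$ with $\xi_{[j]}=re_1+se_2$, where $r=\theta^j$ and $s=\sqrt{1-r^2}$. Let $\zeta(x)=(\langle x,e_1\rangle,\langle x,e_2\rangle)$. Since $j-k\ge n/4$,

$$|\pm\theta^t-r|\ge c\qquad(0\le t\le k).\tag{11}$$

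On the unit ball of $\mathbb C^2$, put

$$u=1-r\zeta_1-s\zeta_2,\qquad v=1-\zeta_1^2,\qquad\mathcal R=\zeta_1\partial_1+\zeta_2\partial_2.$$

For $a\in(-1,1)\setminus\{r\}$, the standard map [22]

$$(\phi_1,\phi_2)=\frac{\big(a-\zeta_1,\ \sqrt{1-a^2}\,\zeta_2\big)}{1-a\zeta_1}$$

preserves the ball and its boundary. Let $(\alpha_1,\alpha_2)$ be the image of $(r,s)$, and define

$$b_a=\frac{\alpha_1\phi_1}{1-\alpha_2\phi_2}=1-\frac{(1-a^2)u}{D_a},$$

where

$$D_a=(a-r)(a-\zeta_1)+(1-a^2)u=(1-ar)(1-a\zeta_1)(1-\alpha_2\phi_2).$$

Cauchy–Schwarz gives $|\alpha_1\phi_1|+|\alpha_2\phi_2|\le1$, so $|b_a|\le1$. Also $b_a(r,s)=1$, and $b_a$ vanishes where $\zeta_1=a$.

Let $A=C_1(1+N)$, with $C_1\ge1$ a constant to be chosen large. We construct a holomorphic function $J$ with

$$J(r,s)=1,\qquad|J|\le1,\qquad|\mathcal R^iJ|\le CA^i|v|^{-2i}\quad(i=1,2).\tag{12}$$

*Case $L=k$.* Let $J$ be the product of the $b_a$ over $a=\pm\theta^t$, $1\le t\le k$. We have $1-\alpha_2\ge\alpha_1^2/2$ and $|1-a\zeta_1|\ge|v|/4$. With (11), these give

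$$|D_a|\ge\tfrac14(a-r)^2|1-a\zeta_1|\ge c|v|.$$

Both $u$ and $D_a$ are affine with bounded coefficients. Hence $|\mathcal R^ib_a|\le C(1-a^2)|v|^{-i-1}$ for $i=1,2$. Since $\sum_a(1-a^2)\le\lambda^2k(k+1)\le CA$, the product rule gives (12). In this case $v^4J$ vanishes at $\pm\zeta(\xi_S)$ for all $|S|\le k$.

*Case $L<k$.* Let $J=\exp(-Au/v)$. The inequality $|b_a|\le1$ is equivalent to

$$2\operatorname{Re}T_a+(1-a^2)|T_a|^2\ge0,\qquad T_a=\frac{u}{(a-r)(a-\zeta_1)}.$$

Letting $a\to\pm1$ gives $\operatorname{Re}\big(u/(1\mp\zeta_1)\big)\ge0$. Adding the two inequalities gives $\operatorname{Re}(u/v)\ge0$, and (12) follows by differentiation. The function $v^4J$ extends continuously to the closed ball, with value zero where $v=0$.

At $\pm\zeta(\xi_S)$ with $|S|\le k$, we have $0\le v\le k\lambda^2$. By (11), we also have $u=\frac12|\pm\xi_S-\xi_{[j]}|^2\ge c$. Thus $|v^4J|\le e^{-cAn/k}\le e^{-cC_1(1+L)}$ at these points, while $B\le e^L$.

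**Step 3: localization.** Let $f$ be the even part of

$$(2-u)(1+Au)^{-2}\,v^4J.$$

The displayed function vanishes at $-(r,s)$, so $f(r,s)=(1-r^2)^4\ge c$. In both cases, taking $C_1$ large enough gives

$$f(\zeta(\xi_{[j]}))-\sum_Sc'_Sf(\zeta(\xi_S))\ge c.\tag{13}$$

Expand $f=\sum_{l\text{ even}}f_l$ into homogeneous polynomials, which have real coefficients. Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability measure on the unit sphere of $\mathbb C^2$.

Under this measure, $1-u$ is uniform on the unit disc. Hence $\int|1+Au|^{-4}\le CA^{-2}$. By (12) and $\operatorname{Re}u\ge0$, applying $\mathcal R^i$ to the function before symmetrization gives a function of modulus at most $CA^i|1+Au|^{-2}$, for $i\le2$. Since $\mathcal Rf_l=lf_l$, integrating over spheres of radius tending to one gives

$$\sum_l\|f_l\|_2^2\le CA^{-2},\qquad\sum_l(l+1)^4\|f_l\|_2^2\le CA^2.$$

By Hölder's inequality,

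$$\sum_l(l+1)^{7/2}\|f_l\|_2^2\le C(A^{-2})^{1/8}(A^2)^{7/8}=CA^{3/2}.\tag{14}$$

A monomial $\zeta^\gamma$ of degree $l$ has $\|\zeta^\gamma\|_2^2=\gamma!/(l+1)!$. The symmetric tensor representing it has squared norm $\gamma!/l!$. Distinct monomials are orthogonal in both senses. By (10) and (14), there is therefore a vector $\mathbf f$ with

$$\langle\Phi(x),\mathbf f\rangle=\sum_lf_l(\zeta(x)),\qquad|\mathbf f|^2=\sum_{l\text{ even}}\frac{l+1}{\rho_l}\|f_l\|_2^2\le CA^{3/2}.$$

The first series equals $f(\zeta(x))$, by Abel's theorem when $\zeta(x)$ is on the boundary. So (13) reads $\langle Z_j,\mathbf f\rangle\ge c$, and Cauchy–Schwarz gives $|Z_j|^2\ge cA^{-3/2}$. ∎

## 5 Conclusion

At initialization and at scale $1/\sqrt n$, a ReLU residual tower is close to a linear combination of its own subnetworks of depth of order $\sqrt n$, and no smaller order of depth suffices. The combination works by extrapolation, with large coefficients of both signs. For wide networks and $k\le n/2$, the single quantity $k\min(k,1+\log B)/n$ determines the best error up to constants.

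Two limitations remain. The upper bound and the threshold hold at every width, but we prove the matching rate only above a width $d_0(n,\beta)$ that we do not estimate. The proofs also use independent isotropic branches, so they do not cover trained or convolutional networks. It would be interesting to know whether the threshold $\sqrt n$ persists during training, starting with the regime in which the weights stay near initialization [14, 15].

## Appendix A: Deleting a small fraction of the blocks

**Lemma A.1.** *For $1/(2n)\le\delta\le1$, at all widths,*

$$\langle G(1-\delta),G(1)\rangle=1-n(1-\theta)\delta+O(\delta^{3/2}).$$

*Proof.* Start from $x_0=x_0'=z$, a unit vector, and let $x_j=\theta(x_{j-1}+\lambda F_j(x_{j-1}))$. Let $x_j'$ follow the same rule, except that $x'_j=x'_{j-1}$ with probability $\delta$, independently at each step. The quantity to estimate is $g_n$, where $g_j=\mathbb E\langle x_j,x_j'\rangle$.

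By (1),

$$g_{j+1}=\big(1-\delta(1-\theta)\big)g_j+(1-\delta)\theta^2\lambda^2\,\mathbb E\kappa_j,$$

where $\kappa_j=|x_j||x_j'|(\sin\vartheta_j-\vartheta_j\cos\vartheta_j)/\pi$ and $\vartheta_j$ is the angle between the two states. Since $1-\theta\le\lambda^2/2$, it suffices to prove $0\le\mathbb E\kappa_j\le C\delta^{3/2}$.

Put $D_j=x_j-x_j'$. We have $0\le\sin\vartheta-\vartheta\cos\vartheta\le\vartheta^3/3$. Elementary geometry gives $|x_j||x_j'|\vartheta_j^2\le C|D_j|^2$ and $\vartheta_j\le\pi\min(1,|D_j|/|x_j|)$. Hence

$$0\le\kappa_j\le C|D_j|^2\min(1,|D_j|/|x_j|).\tag{15}$$

*Fourth moments.* A fixed vector $a$ and a symmetric random vector $\xi$ satisfy

$$\mathbb E|a+\xi|^4\le|a|^4+6|a|^2\,\mathbb E|\xi|^2+\mathbb E|\xi|^4.$$

With (2), this gives $\mathbb E|x_j|^4\le C$. It also shows that a retained block multiplies the fourth moment of $D_j$ by at most $1+C\lambda^2$.

At a deleted block, $D_{j+1}=a+\theta\lambda F_{j+1}(x_j)$, where

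$$a=D_j-(1-\theta)x_j,\qquad|a|^2\le(1+\lambda^2)(|D_j|^2+\lambda^2|x_j|^2).$$

Combining the two cases and using $\lambda^2\le C\delta$,

$$\begin{aligned}\mathbb E|D_{j+1}|^4&\le(1+C\lambda^2)\mathbb E|D_j|^4+C\delta\lambda^2\,\mathbb E\big[|D_j|^2|x_j|^2\big]+C\delta\lambda^4\\&\le(1+C\lambda^2)\mathbb E|D_j|^4+C\lambda^2\delta^2.\end{aligned}$$

Thus $\mathbb E|D_j|^4\le C\delta^2$ for all $j\le n$.

*Negative moments.* Let $\mathcal A_j$ be the event that $\lambda|F_i(x_{i-1})|\le|x_{i-1}|/2$ for all $i\le j$. By (2) and Markov's inequality, $\mathbb P(\mathcal A_j^c)\le Cn\lambda^4\le C\delta$.

For $|a|=1$ and $|\xi|\le1/2$, Taylor's formula gives $|a+\xi|^{-4}\le1-4\langle a,\xi\rangle+C|\xi|^2$. The truncation preserves symmetry, so the linear term averages to zero. Consequently $\mathbb E[|x_j|^{-4};\mathcal A_j]\le(1+C\lambda^2)^j\le C$.

Finally, (15) and Hölder's inequality give

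$$\mathbb E\kappa_j\le C(\mathbb E|D_j|^4)^{3/4}\,\mathbb E[|x_j|^{-4};\mathcal A_j]^{1/4}+C(\mathbb E|D_j|^4)^{1/2}\,\mathbb P(\mathcal A_j^c)^{1/2}\le C\delta^{3/2}.\qquad∎$$

## Appendix B: The spectrum of one block

*Proof of Lemma 4.1.* For even $l\ge2$, put

$$a=\frac{l-1}2,\qquad\Lambda_l=\frac{(l-1)(l+d-1)}d,\qquad\chi_l=\sqrt{\frac{l+d}{ld}}.$$

Then $l-1\le\Lambda_l\le l^2$ and $l^{-1/2}\le\chi_l\le1$.

*Eigenvalues.* Let $|z|=1$. Given $W$, the vector $x=z+\lambda F(z)$ has law $\mathcal N(z,\tau I)$, where $\tau=\lambda^2s^2/d$ and $s^2=\frac2m|\sigma(Wz)|^2$. Here $\mathbb Es^2=1$ and $\mathbb Es^4\le6$.

Let $Y$ be a homogeneous harmonic polynomial of degree $l$. Its restriction to the sphere has the degree-one extension

$$|x|^{-2a}Y(x)=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}e^{-t|x|^2}Y(x)\,dt.$$

Completing the square and using the mean value property,

$$\mathbb E[e^{-t|x|^2}Y(x)\mid W]=(1+2t\tau)^{-d/2-l}e^{-t/(1+2t\tau)}Y(z).$$

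The substitution $\gamma=t/(1+2t\tau)$ now gives

$$y_l=\mathbb E\,(1-2\tau\gamma_a)_+^{\,a+d/2},\tag{16}$$

where $\gamma_a$ is an independent Gamma variable of shape $a$ and scale one.

The variable $Z=s^2\gamma_a/a$ has mean $1$ and second moment at most $18$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge1/2)\ge1/72$. By (16),

$$c\min(1,\lambda^2\Lambda_l)\le\mathbb E\big[1-e^{-Z\lambda^2\Lambda_l/2}\big]\le1-y_l\le\lambda^2\Lambda_l/2.\tag{17}$$

Next, realize $\gamma_{a+1}$ as $\gamma_a$ plus an independent unit exponential. Changing first the base and then the exponent in (16) gives

$$0\le y_l-y_{l+2}\le\frac{2\lambda^2}d\Big(a+\frac d2+a+1\Big)=\lambda^2\,\frac{2l+d}d.\tag{18}$$

*Spectral weights.* Let $\Pi_l$ be the projection onto degree $l$. Rotation invariance gives $\nu_l=2d\,\|\Pi_l\sigma(z_1)\|^2$.

On the sphere, $(\Delta_{S^{d-1}}+d-1)\sigma(z_1)$ is the Dirac mass in the variable $z_1$. This is $\omega_d$ times the uniform probability measure on the equator, where $\omega_d\asymp\sqrt d$ is the density of $z_1$ at zero. The operator acts on degree $l$ by $-d\Lambda_l$. Therefore

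$$\nu_l=\frac{2\omega_d^2}{d}\cdot\frac{\dim_l\,p_l(0)^2}{\Lambda_l^2},$$

where $\dim_l$ is the dimension of the space of degree-$l$ harmonics, and $p_l$ is the Gegenbauer polynomial with $p_l(1)=1$. The standard formulas are

$$\dim_l=\frac{(2l+d-2)\Gamma(l+d-2)}{\Gamma(l+1)\Gamma(d-1)},\qquad|p_l(0)|=\frac{\Gamma(\frac{l+1}2)\Gamma(\frac{d-1}2)}{\sqrt\pi\,\Gamma(\frac{l+d-1}2)}.$$

The duplication formula, and $\Gamma(x+\frac12)\asymp\sqrt x\,\Gamma(x)$ for $x\ge\frac12$, give

$$\dim_l\,p_l(0)^2=\frac{2l+d-2}{2\sqrt\pi}\cdot\frac{\Gamma(\frac{l+1}2)}{\Gamma(\frac{l+2}2)}\cdot\frac{\Gamma(\frac{d-1}2)}{\Gamma(\frac d2)}\cdot\frac{\Gamma(\frac{l+d-2}2)}{\Gamma(\frac{l+d-1}2)}\asymp\chi_l.$$

Thus $\nu_l\asymp\chi_l/\Lambda_l^2$. Together with (17), this proves (i).

*Mass in intervals.* By (17), we can choose $u_*>0$ so that $u_l\le u_*$ implies $\lambda^2\Lambda_l\le1$. For such $l$ we have $u_l\asymp\lambda\sqrt{\Lambda_l}$. Using (18),

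$$u_{l+2}-u_l\le\frac{y_l-y_{l+2}}{u_l}\le C\lambda\chi_l,\qquad u_l^4\nu_l\ge c\lambda^4\chi_l\ge c\lambda^3(u_{l+2}-u_l).$$

The sequence $u_2,u_4,\dots$ starts at a value of at most $2\lambda$ and eventually exceeds $u_*$. Until then, its steps are at most $C\lambda$. The steps that start in $I$ therefore have total length at least $|I|-C\lambda$. Summing the last inequality over these steps proves (ii). ∎
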